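# Variable Selection and the Direction of Time in High-Dimensional Regressions with Weakly Exogenous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the smallest signal at which the true model of a sparse regression with $n$ covariates, $k$ signals and $T$ observations can be selected when past errors feed back into the covariates in an unrestricted way. We first show that every selection rule whose output is unchanged when the sample is read backwards fails on coefficients of order $k/T$. This covers one covariate at a time multiple testing, penalised regressions, boosting and best subset selection, and it holds even if the covariates are independent standard normal. We then give a polynomial-time procedure that uses the direction of time. It selects the true model at the optimal order $\sqrt{\ln n/T}$, for $k$ up to a constant multiple of $T/\ln n$. Hidden signals, pseudo-signals, lagged dependent variables and common factors of any strength are allowed. For uncorrelated covariates the procedure attains the exact threshold of the strictly exogenous problem, $\sigma(\sqrt{2\ln n}+\sqrt{2\ln k})/\sqrt T$.

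**Keywords:** Model selection, weak exogeneity, feedback, time reversal, high dimensionality, minimax threshold

**JEL Classifications:** C22, C52, C55

## 1 Introduction

This paper determines the cost of weak exogeneity for variable selection. Economic covariates react to past shocks, so the natural assumption in a time series regression is that the error is unpredictable from current and past covariates, with no restriction on future ones. We ask how small the nonzero coefficients can then be if the true model is to be selected. The answer depends on whether the selection rule distinguishes the past from the future.

Our starting point is the One Covariate at a Time Multiple Testing (OCMT) procedure of Chudik, Kapetanios and Pesaran (2018, hereafter CKP). OCMT dispenses with strict exogeneity. Its theory keeps the number of signals, $k$, fixed, and delivers an approximating model that may include $o(T^{1/3})$ pseudo-signals. CKP leave open more general settings with weakly exogenous regressors, and with weak and strong common factors. Kapetanios, Sarafidis and Ventouri (2026) develop a stepwise version of the method.

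Under strict exogeneity the benchmark is well understood. The smallest selectable coefficient is of order $\sqrt{\ln n/T}$, and $k$ can be of order $T/\ln n$. See Wainwright (2009), Butucea et al. (2018), Ndaoud and Tsybakov (2020) and Ndaoud (2020). Selection results for time series, such as those of Kock and Callot (2015) and Medeiros and Mendes (2016), pay additional powers of $k$.

There are reasons to suspect that this loss is real. Mikusheva and Sølvsten (2025) show that least squares with $k$ weakly exogenous regressors can have a bias of order $k/T$, and they correct it when feedback is linear and of finite duration. Lin et al. (2023) give dimension-dependent lower bounds for a single coefficient under arbitrary adaptive designs. Chen et al. (2026) show that about $k^2$ observations are needed for optimal sup-norm recovery when the signal and the noise can be chosen after seeing the design.

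We prove two main results. The first concerns *reversible* rules, which give the same answer when the observations are listed in reverse order. We construct a process with feedback whose sample is indistinguishable from the reversed sample of another such process, although the two have different true models. It follows that no reversible rule can reliably select coefficients of order $k/T$. Once $k$ is of larger order than $\sqrt{T\ln n}$, all the standard methods are therefore suboptimal in rate.

The second result is that this loss can be removed entirely. A *time-ordered selection* (TOS) procedure finds the true model whenever the coefficients exceed a multiple of $\sqrt{\ln n/T}$ and $k\le cT/\ln n$. It needs no model of the feedback, no irrepresentable condition and no bound on the largest eigenvalue of the covariance matrix. Its constant is explicit, and is exact for uncorrelated and equicorrelated covariates. For example, with $k=T^{3/4}$ and $n$ polynomial in $T$, reversible rules need coefficients of order $T^{-1/4}$, while TOS needs only $T^{-1/2}\sqrt{\ln n}$.

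Several ingredients have precedents. Running a recursion backwards in time to obtain martingale errors is the idea behind the decorrelation method of Deshpande et al. (2018). It also appears in Jain et al. (2021), and is related to the forward filtering of Hayashi and Sims (1983). The online debiasing of Deshpande, Javanmard and Mehrabi (2023) treats sparse regressions, but with sparsity below $\sqrt T$. Our selection step uses the minimax concave penalty of Zhang (2010), through the reweighted Lasso of Zou and Li (2008), Zhang (2013) and Fan, Xue and Zou (2014). The new elements are the time reversal construction, and the proof that backward recursions remain valid, with no loss in the constant, on sets selected from the same data.

Section 2 introduces the model and reversible rules. Section 3 gives the assumptions, the procedure and the main results. Section 4 presents extensions, and Section 5 concludes. All proofs are in the Appendix.

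**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_M=(v'Mv)^{1/2}$. $\mathbb R^S$ is the set of vectors in $\mathbb R^n$ that vanish outside $S$, $e_i$ is the $i$-th unit vector, and $\triangle$ denotes symmetric difference. We write $a_+=\max(a,0)$. The constant $C$ may change from line to line.

## 2 Feedback and Reversible Selection Rules

The data generating process (DGP) is

$$y_t=\beta'x_t+u_t,\qquad t=1,\dots,T, \tag{1}$$

where $x_t$ is $n\times1$. The *true model* is $\mathcal S=\{i:\beta_i\ne0\}$. It has at most $k$ elements, where $1\le k\le n$, and we put $\beta_{\min}=\min_{i\in\mathcal S}|\beta_i|$. A selection rule is a possibly randomised map from the sample to a set $\hat{\mathcal S}$.

We call a rule **reversible** if the conditional distribution of $\hat{\mathcal S}$ given the sample is unchanged when $(y_t,x_t)$ is replaced by $(y_{T+1-t},x_{T+1-t})$ for every $t$. Every function of the sample moments is reversible. This includes OCMT, stepwise regression, boosting, Lasso, adaptive Lasso, concave penalties and best subset selection. They remain reversible when tuned by information criteria or by cross-validation with random folds. Random sample splitting, subsampling and robust loss functions also preserve reversibility.

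An informal calculation shows why this property matters. Suppose that the signals are known and have identity covariance matrix. Let $\hat\Sigma$ be their sample second moment matrix, and let $g=T^{-1}\sum_tx_tu_t$. The least squares error is

$$\hat\Sigma^{-1}g=g+T^{-2}\sum_{s,t}(I-x_tx_t')x_su_s+\cdots. \tag{2}$$

The terms with $t\le s$ have mean zero under weak exogeneity. Those with $t>s$ need not, because $x_t$ can respond to $u_s$, and together they can contribute $k/T$ to a single coordinate. One would like to keep the first group and drop the second, but time reversal interchanges them. Theorem 1 turns this observation into an impossibility result. TOS uses only terms of the first kind.

## 3 The Time-Ordered Approach

We use the following assumptions.

**Assumption 1** *There is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_{t-1}$-measurable, $u_t$ is $\mathcal F_t$-measurable, and $E[\exp(au_t)\mid\mathcal F_{t-1}]\le\exp(\sigma^2a^2/2)$ for all real $a$.*

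**Assumption 2** *There are a nonrandom matrix $\Sigma$ and a constant $c_0>0$ such that, for every set $B$ of consecutive dates, every nonrandom $v$ with $\|v\|_\Sigma=1$, and every $0<\eta\le1$,*

$$\Pr\Big(\Big||B|^{-1}\sum_{t\in B}(v'x_t)^2-1\Big|>\eta\Big)\le2\exp(-c_0|B|\eta^2).$$

**Assumption 3** *The diagonal elements of $\Sigma$ are at most one, and its smallest eigenvalue is at least $\mu>0$.*

Assumption 1 is weak exogeneity with sub-Gaussian errors. It allows feedback that is nonlinear, time varying and of any duration. Assumption 2 concerns only the marginal distribution of the covariates, and is verified for dynamic models in Section 4.2. The matrix $\Sigma$ is unknown and need not be sparse. Any number of covariates may be correlated with the signals, and signals may be hidden in the sense of CKP, that is, uncorrelated with $y_t$.

These assumptions do not nest those of CKP. They allow heavier tails and a singular covariance matrix for the noise variables, and their exogeneity condition is only that $x_tu_t$ is a martingale difference.

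Let $\omega\in[\sqrt\mu,1]$ be any number such that

$$\max_{i\notin\mathcal S}\ \min_{v\in\mathbb R^{\mathcal S}}\|e_i-v\|_\Sigma\le\omega .$$

Thus $\omega$ bounds the residual standard deviation of an irrelevant covariate after projection on the signals. The choice $\omega=1$ is always admissible. Define

$$\tau=\frac{\sigma}{\sqrt T}\left(\frac{\omega}{\mu}\sqrt{2\ln n}+\sqrt{\frac{2\ln k}{\mu}}\right). \tag{3}$$

We begin with what reversible rules cannot do.

**Theorem 1** *Let $1\le K<n$ and $K\ln T/T\to0$. Let $\psi\in\mathbb R^{n-K}$ have $m\geq 1$ nonzero elements and satisfy $\|\psi\|\le\sigma K/(10T)$. For each $\alpha\in[\sigma,3\sigma]^K$ there are two DGPs of the form (1), $P^0_\alpha$ with $\beta=(\alpha',0')'$ and $P^1_\alpha$ with $\beta=(\alpha',\psi')'$, with the following properties.*

*(a) Under both, $x_t\sim IIDN(0,I_n)$, $u_t\sim IIDN(0,\sigma^2)$, and Assumption 1 holds.*

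*(b) For a suitable prior on $\alpha$, the total variation distance between the law of the sample under $P^0_\alpha$ and the law of the reversed sample under $P^1_\alpha$, both averaged over $\alpha$, is $O(\sqrt{K/T})$.*

*(c) For every reversible rule, one of these DGPs has $\Pr(|\hat{\mathcal S}\triangle\mathcal S|\ge m/2)\ge1/2-o(1)$.*

Taking $K=k-1$ and $m=1$ shows that no reversible rule is uniformly consistent at $\beta_{\min}=\sigma(k-1)/(10T)$. This remains true if $\sigma$ and the distribution of the covariates are known and computation is unlimited. In the construction, one linear combination of the covariates responds to $z_t'T^{-1}\sum_{s<t}z_su_s$, where $z_t$ collects the first $K$ covariates. It behaves like a policy variable set by an agent who regresses past shocks on $z_t$.

The order $k/T$ is exact, as the usual oracle argument for concave penalties shows.

**Proposition 1** *Suppose that Assumptions 1–3 hold and $T\le n^{\kappa_1}$. There are constants $c,C>0$, depending only on $(\mu,c_0,\kappa_1)$, and a reversible rule such that $\Pr(\hat{\mathcal S}=\mathcal S)\to1$ as $n\to\infty$, whenever $k\ln n\le cT$ and $\beta_{\min}\ge C\sigma(\sqrt{\ln n/T}+k/T)$.*

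We now describe TOS. Fix $0<\varepsilon\le1/10$, and let $T_0=\lfloor\varepsilon T\rfloor$ and $T_1=T-2T_0$. Divide the sample into a *head* $B_0$ (the first $T_0$ dates), a *body* $B_1$ (the next $T_1$) and a *tail* (the last $T_0$). Set

$$\lambda=(1+\varepsilon)\sigma\omega\sqrt{\frac{2\ln n}{T_1}},\qquad\gamma=(1-\varepsilon)\mu,\qquad J=\Big\lceil\varepsilon^{-1}\ln\frac{T}{\ln n}\Big\rceil, \tag{4}$$

and

$$A=T_0^{-1}\sum_{t\in B_0}x_tx_t',\qquad m_B(b)=|B|^{-1}\sum_{t\in B}x_t(y_t-b'x_t).$$

For an index set $S$, let $H_S$ be the $n\times n$ matrix that has the Moore–Penrose inverse of $A_{SS}$ in its $S\times S$ block and zeros elsewhere.

The initial estimate $b^{(0)}$ is a Lasso, minimising

$$(2T)^{-1}\sum_{t=1}^T(y_t-b'x_t)^2+3\lambda\gamma^{-1/2}\|b\|_1 .$$

For $j=1,\dots,J$, stage $j$ starts from $b=b^{(j-1)}$ and has three steps.

1. Select $S=\{i:|b_i|>\lambda/2\}$.

2. Cut the tail into $j$ consecutive blocks $B_2,\dots,B_{j+1}$, numbered in time order, whose lengths differ by at most one. Put $p_{j+2}=b$ and move *backwards in time*:
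$$p_l=p_{l+1}+H_S\,m_{B_l}(p_{l+1}),\qquad l=j+1,j,\dots,2. \tag{5}$$

3. Let $b^{(j)}$ minimise, over $v\in\mathbb R^n$,
$$\tfrac12\|v-p_2\|_A^2-v'm_{B_1}(p_2)+\sum_{i=1}^n(\lambda-\gamma|b_i|)_+|v_i|. \tag{6}$$

The selected model is $\hat{\mathcal S}=\{i:|b^{(J)}_i|>\lambda/2\}$. If (6) has no minimiser, the procedure returns the empty set. In total it solves $J+1$ convex quadratic programmes.

**Theorem 2** *Suppose that Assumptions 1–3 hold and $T\le n^{\kappa_1}$. There are constants $c,C>0$, depending only on $(\varepsilon,\mu,c_0,\kappa_1)$, such that if*

$$k\ln n\le cT\qquad\text{and}\qquad\beta_{\min}\ge(1+6\varepsilon)\tau,$$

*then TOS satisfies $\Pr(\hat{\mathcal S}=\mathcal S)\ge1-Cn^{-\varepsilon^2}$.*

The first order conditions of (6) compare the score of each excluded covariate with $\lambda$. Up to the factor $1+\varepsilon$ and the standard error, this is asymptotically the Bonferroni critical value that CKP use in their first stage. What changes is the score. The Hessian comes from the earliest dates, and the blocks are visited from last to first. For a fixed $S$, each error is therefore multiplied only by current and past covariates.

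The selected set is not fixed, however, since it depends on the whole sample. The proof shows that a set with $r$ mistakes perturbs the next stage by only a small multiple of $\lambda\sqrt r$, so the bound on the number of mistakes falls geometrically. Early stages must control many possible sets, but need only a few blocks. Late stages need many blocks, but face few sets. This balance is why $T$ of order $k\ln n$ is enough.

The next result, obtained by the standard swapping argument, gives the strictly exogenous benchmark.

**Proposition 2** *Let $x_t$ be IID normal with zero means, unit variances and common correlation $1-\mu$, where $0<\mu\le1$. Let $u_t\sim IIDN(0,\sigma^2)$ be independent of all the covariates. Suppose that $n\to\infty$, $2k\le n$ and $\ln n=o(T)$. Draw $\mathcal S$ uniformly among sets of size $k$, and let every nonzero coefficient equal*

$$b\le(1-\varepsilon)\,\sigma\big(\sqrt{2\ln n}+\sqrt{2\ln k}\big)/\sqrt{\mu T},\qquad b>0.$$

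*Then every selection rule has $\Pr(\hat{\mathcal S}=\mathcal S)\to0$.*

Together these results give a complete picture for the canonical design.

**Corollary 1** *Consider all DGPs with at most $k$ signals, $x_t\sim IIDN(0,I_n)$ and $u_t\sim IIDN(0,\sigma^2)$ that satisfy Assumption 1. Let $n\to\infty$, with $2k\le n$, $T\le n^{\kappa_1}$ and $k\ln n=o(T)$. Put $\tau_0=\sigma(\sqrt{2\ln n}+\sqrt{2\ln k})/\sqrt T$. The threshold in $\beta_{\min}$ for uniformly consistent selection of the true model is as follows.*

| | Reversible rules | All rules |
|---|---|---|
| Errors independent of the covariates | $\tau_0(1+o(1))$ | $\tau_0(1+o(1))$ |
| Unrestricted feedback | of order $\tau_0+\sigma k/T$ | $\tau_0(1+o(1))$ |

The right column follows from Theorem 2 and Proposition 2, with $\mu=\omega=1$. For the upper left entry, apply TOS to the sample or to its reversal according to a coin toss. The lower left entry follows from Theorem 1 and Propositions 1 and 2.

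**Remark 1** *For general $\Sigma$, the bound (3) exceeds the benchmark of Proposition 2 by at most the factor $\omega/\sqrt\mu$. We do not claim that this factor is necessary. It comes from requiring the concavity of the penalty to be below $\mu$, and arises in the same way under strict exogeneity.*

## 4 Extensions

### 4.1 Weak and strong common factors

Let $\Sigma=\Lambda\Lambda'+\Sigma_e$, where the smallest eigenvalue of $\Sigma_e$ is at least $\mu$ and the variances are at most one. Assumption 3 then holds for any number of factors, of any strength. The factors need not be estimated.

Suppose further that $\Sigma_e=\mu I_n$, and let $\Lambda_i'$ be the $i$-th row of $\Lambda$. The residual variance of covariate $i\notin\mathcal S$ given the signals is

$$\mu+\Lambda_i'(I+\mu^{-1}\Lambda_{\mathcal S}'\Lambda_{\mathcal S})^{-1}\Lambda_i .$$

If the smallest eigenvalue of $\Lambda_{\mathcal S}'\Lambda_{\mathcal S}$ diverges, we can take $\omega^2\to\mu$. In particular, for the design of Proposition 2 with $k\to\infty$, the constant in (3) is exact for every $\mu$.

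### 4.2 Dynamic models

Let $x_t$ be a zero mean stationary Gaussian process with covariance matrix $\Sigma$. Suppose that its spectral density satisfies $2\pi f(\theta)\preceq M\Sigma$ for all $\theta$. When $\|v\|_\Sigma=1$, the vector $(v'x_t)_{t\in B}$ has a covariance matrix with trace $|B|$ and norm at most $M$. Bernstein's inequality for weighted sums of chi-squared variables then gives Assumption 2, with $c_0$ proportional to $1/M$. See Basu and Michailidis (2015) for this argument. The covariates may include lags of $y_t$.

The proof of Theorem 2 uses $n$ only as an upper bound on the number of covariates. Replacing it by $n^{2/\varepsilon^2}$ makes the failure probability $O(n^{-2})$, so the theorem applies to all equations of an $n$-variable autoregression at once. Under Assumptions 1–3, the whole Granger causality graph is therefore recovered when in-degrees are at most $cT/\ln n$ and nonzero coefficients are at least $C\sigma\sqrt{\ln n/T}$.

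### 4.3 An estimated critical value

The random events used in the proof of Theorem 2 do not involve the iterates of TOS, and the remaining argument is deterministic. Increasing $\lambda$ preserves every bound used there except Lemma A2(c), which is restored by increasing $\beta_{\min}$ in proportion.

Hence $\lambda$ may be replaced by any $\hat\lambda$ computed from the same sample. If $\beta_{\min}\ge(1+\varepsilon)(1+6\varepsilon)\tau$, the bound on the failure probability rises by at most $\Pr(\hat\lambda\notin[\lambda,(1+\varepsilon)\lambda])$.

## 5 Conclusion

Unrestricted feedback does not change the order of the threshold for selecting the true model, and in the designs of Proposition 2 it does not change the constant. It does change which methods reach the threshold. Reversible rules pay an additional $k/T$, and this term can be removed only by using the direction of time.

Several questions remain. The exact constant for general covariance matrices is open. TOS requires a lower bound on $\mu$, and it would be useful to choose this from the data. Finally, our constants $c$ and $C$ are not optimised, and we have not studied the procedure in small samples.

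## A Appendix

### A.1 Additional notations and definitions

For a set of dates $B$, let $\hat\Sigma_B=|B|^{-1}\sum_{t\in B}x_tx_t'$ and $g_B=|B|^{-1}\sum_{t\in B}x_tu_t$. Within a given stage, write $\hat\Sigma_l$ and $g_l$ for block $B_l$, and put $\Delta_l=A-\hat\Sigma_l$. Then

$$m_{B_l}(b)=g_l-\hat\Sigma_l(b-\beta).$$

Let $\Pi_S=H_SA$, and write $H_*$ and $\Pi_*$ when $S=\mathcal S$. If $A_{SS}$ is nonsingular, $\Pi_S$ is the orthogonal projection on $\mathbb R^S$ for the semi-inner product $a'Av$, and

$$\|H_Ss\|_A=\max\{a's:a\in\mathbb R^S,\ \|a\|_A\le1\}. \tag{A.1}$$

Let $W_S$ be the $A$-orthogonal complement of $\mathbb R^{S\cap\mathcal S}$ in $\mathbb R^{S\cup\mathcal S}$. It has dimension $|S\triangle\mathcal S|$ when $A$ is positive definite on the latter space. For $r>0$ define the norm

$$N_r(v)=\big(\|v\|_\Sigma^2+\|v_{\mathcal S^c}\|_1^2/r\big)^{1/2}.$$

Set

$$q=1-\frac\varepsilon2,\qquad\kappa=\frac{\min(\varepsilon,\sqrt\mu)}4,\qquad r_j=\max\Big\{1,\ \frac{900\,k}{\kappa^2\mu^3}\,q^{2(j-1)}\Big\}.$$

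Constants $C$ depend only on $(\varepsilon,\mu,c_0,\kappa_1)$. We choose $\delta\le1/6$ small in terms of these constants, and then $c$ small in terms of these constants and $\delta$. We may assume that $n$ is large.

The *oracle recursion* of stage $j$ is

$$d_{j+2}=0,\qquad s_l=g_l+\Delta_ld_{l+1},\qquad d_l=H_*s_l,\qquad l=j+1,\dots,1. \tag{A.2}$$

Put $\beta^{(j)}=\beta+d_1$, $\nu^{(j)}=s_1-Ad_1$ and $\beta^{(0)}=\beta$. Each $\beta^{(j)}$ lies in $\mathbb R^{\mathcal S}$.

Finally, if each $w_t$ is $\mathcal F_{t-1}$-measurable, Assumption 1 and the exponential supermartingale give, for nonrandom $z,V>0$,

$$\Pr\Big(\Big|\sum_tw_tu_t\Big|>z,\ \sum_tw_t^2\le V\Big)\le2\exp\Big(-\frac{z^2}{2\sigma^2V}\Big). \tag{A.3}$$

### A.2 Proofs of Propositions and Theorems

The proofs of Theorem 2 and Proposition 1 use Lemmas A1–A4, which are stated and proved in Section A.3.

#### A.2.1 Proof of Theorem 1

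By rescaling $y_t$ we take $\sigma=1$.

*Construction.* Let $Z$ be a $T\times K$ matrix of independent standard normal variables, with rows $z_t'$. Write

$$ZZ'/T=L+D+L', \tag{A.4}$$

where $L$ is strictly lower triangular and $D$ is diagonal. We claim that the event $\mathcal E=\{\|L\|\le5\}$ has probability at least $1-T^{-2}$ for large $T$.

An $a\times b$ standard normal matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). So, with the stated probability, the submatrix formed by any interval $I$ of rows has norm at most $\sqrt{|I|}+\sqrt K+3\sqrt{\ln T}$.

Each pair $s<t$ lies in the left and right halves of exactly one dyadic interval. Group the entries of $L$ by the length $2^p<T$ of these halves. For a given $p$, the resulting blocks occupy disjoint rows and columns. Hence

$$\|L\|\le\sum_{2^p<T}\frac{2\cdot2^p+2(\sqrt K+3\sqrt{\ln T})^2}{T}\le4+o(1),$$

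which proves the claim.

Let $\tilde L$ equal $L$ on $\mathcal E$ and zero otherwise. Put $\rho=T\|\psi\|/K\le1/10$ and $v=\psi/\|\psi\|$. Let $u$ and $\xi$ be $T\times1$ and let $\Xi$ be $T\times(n-K)$, all with independent standard normal entries and independent of $Z$. Define

$$w=\mp\rho\tilde Lu+(I-\rho^2\tilde L\tilde L')^{1/2}\xi,\qquad X=\big(Z,\ wv'+\Xi(I-vv')\big),$$

with the minus sign under $P^0_\alpha$ and the plus sign under $P^1_\alpha$. The rows of $X$ are the $x_t'$. Thus $y=Z\alpha+u$ under $P^0_\alpha$, and $y=Z\alpha+\|\psi\|w+u$ under $P^1_\alpha$.

Given $Z$, we have $w\sim N(0,I_T)$. So $X$ has independent standard normal entries. Since $\tilde L$ is strictly lower triangular, Assumption 1 holds with $\mathcal F_t$ generated by $(Z,\xi,\Xi,u_1,\dots,u_t)$. This proves (a).

*Reversal.* Let $R$ be the permutation matrix that reverses the dates. Then $RZ$ has the law of $Z$, and $RL(Z)R=L(RZ)'$. In particular, $\mathcal E$ is invariant. The reversed sample under $P^1_\alpha$ is therefore generated as above, except that $\operatorname{Cov}(w,u\mid Z)=\rho\tilde L'$. We compare this experiment with $P^0_\alpha$. The matrix $\Xi(I-vv')$ is independent of everything else and has the same law in both, so it can be ignored.

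*Removing $\alpha$.* Let the columns of $U=U(Z)$ be an orthonormal basis for the orthogonal complement of the columns of $Z$. The sample is equivalent to $(Z,w,U'y,\hat\alpha)$, where $\hat\alpha=(Z'Z)^{-1}Z'y=\alpha+\eta$. The vector $(Z,w,U'y,\eta)$ does not involve $\alpha$. In both experiments,

$$E\|\eta\|^2\le(1+\|\psi\|)^2E\operatorname{tr}(Z'Z)^{-1}=O(K/T).$$

Give the elements of $\alpha$ independent priors with density $\cos^2(\pi(a-2)/2)$ on $[1,3]$. The square root of the joint density has a derivative of $L_2$ norm $\pi/2$ in every unit direction. A shift by $\eta$ therefore changes the prior by at most $\pi\|\eta\|/2$ in total variation.

It follows that replacing $\hat\alpha$ by $\alpha$ changes each averaged law by $O(\sqrt{K/T})$. Since $\alpha$ is independent of $(Z,w,U'y)$, it remains to compare the laws of this triple.

*Comparing the two laws.* Given $Z\in\mathcal E$, the vector $(w,U'y)$ is centred normal, with $\operatorname{Var}(w)=I$. Under $P^0_\alpha$,

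$$\operatorname{Cov}(w,U'y)=-\rho LU,\qquad\operatorname{Var}(U'y)=I .$$

By (A.4), $(L+D+L')U=0$. Put $G=\|\psi\|I-\rho D$. In the reversed experiment,

$$\operatorname{Cov}(w,U'y)=(\|\psi\|I+\rho L')U=-\rho LU+GU,$$

$$\operatorname{Var}(U'y)=U'\big[(1+\|\psi\|^2)I+\|\psi\|\rho(L+L')\big]U=I+\|\psi\|\,U'GU .$$

Denote the two joint covariance matrices by $V_0$ and $V_1$. Then $V_0\succeq I/2$ and $\|V_1-V_0\|_F\le\sqrt3\|G\|_F$. Hence

$$\varphi=\|V_0^{-1/2}(V_1-V_0)V_0^{-1/2}\|_F\le2\sqrt3\,\|G\|_F .$$

If $\varphi\le1/2$, the Kullback–Leibler divergence is at most $\varphi^2/2$. By Pinsker's inequality, the total variation distance is thus always at most $2\varphi$.

The diagonal elements of $G$ are $\rho(K-\|z_t\|^2)/T$, so $E\|G\|_F^2=2\rho^2K/T$. Averaging over $Z$ and adding $\Pr(\mathcal E^c)$ proves (b).

For (c), the output of a reversible rule has the same law on a sample and on its reversal. By (b), its two averaged laws differ by $o(1)$. The two true models differ in $m$ positions, so no set is at distance less than $m/2$ from both. ∎

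#### A.2.2 Proof of Theorem 2

We work on the intersection of the events in Lemmas A1–A3, which has probability at least $1-Cn^{-\varepsilon^2}$. We show by induction that

$$N_{r_j}(b^{(j-1)}-\beta^{(j-1)})\le\kappa\lambda\sqrt{r_j},\qquad j=1,\dots,J+1. \tag{A.5}$$

Lemma A3 is the case $j=1$. Suppose that (A.5) holds for $j$, and write $b=b^{(j-1)}$, $r=r_j$, $N=N_r$ and $S=\{i:|b_i|>\lambda/2\}$.

*Step 1: the number of mistakes.* By Lemma A2(c), $|\beta_i^{(j-1)}|\ge\lambda/\gamma\ge\lambda$ on $\mathcal S$. Each $i\in S\triangle\mathcal S$ therefore has $|b_i-\beta_i^{(j-1)}|\ge\lambda/2$. By Assumption 3,

$$|S\triangle\mathcal S|\le4\kappa^2r/\mu\le r/4. \tag{A.6}$$

Since $q^{2J}\le e^{-\varepsilon J}\le\ln n/T$, we have $r_{J+1}=1$ for small $c$. At $j=J+1$, (A.6) thus gives $\hat{\mathcal S}=\mathcal S$. It remains to carry out the induction for $j\le J$.

*Step 2: the backward recursion.* Write $H=H_S$ and $\Pi=\Pi_S$. By Lemma A1, (A.6) and Assumption 3, we have $\|v\|_A\le2N(v)$ for all $v$, and $N(v)\le C\|v\|_A$ for $v\in\mathbb R^{S\cup\mathcal S}$. Together with (A.1) and (A.12), this gives, for all $v$ and $l\geq 2$,

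$$N(\Pi v)\le CN(v),\qquad N(H\Delta_lv)\le C\delta N(v)\le N(v)/2. \tag{A.7}$$

The iterates $p_l$ agree with $b$ outside $S$. So $f=(I-\Pi)(p_l-\beta)$ does not depend on $l$, and (5) becomes

$$p_l-\beta=f+H\big[g_l+\Delta_l(p_{l+1}-\beta)\big].$$

Put $h_l=p_l-\beta-d_l$. Subtracting (A.2) gives

$$h_l=f+(H-H_*)s_l+H\Delta_lh_{l+1},\qquad h_{j+2}=b-\beta. \tag{A.8}$$

We bound the terms in turn. For $a\in\mathbb R^{S\cup\mathcal S}$,

$$a'A(H-H_*)s_l=\big[(\Pi-\Pi_*)a\big]'s_l .$$

The vector in brackets lies in $W_S$ and has $A$-norm at most $2\|a\|_A$. Lemma A2(a) therefore gives $N((H-H_*)s_l)\le C\lambda\sqrt{jr}$.

Next, let $\bar s$ be the vector $s_1$ of stage $j-1$, with $\bar s=0$ if $j=1$. Then

$$f=(I-\Pi)(b-\beta^{(j-1)})+(I-\Pi)H_*\bar s .$$

The first term has $N$-norm at most $C\lambda\sqrt r$, by (A.5) and (A.7). For the second, if $a\in\mathbb R^{S\cup\mathcal S}$,

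$$a'A(I-\Pi)H_*\bar s=\big[\Pi_*(I-\Pi)a\big]'\bar s .$$

The vector in brackets again lies in $W_S$, and has $A$-norm at most $\|a\|_A$. Lemma A2(a) for stage $j-1$ applies because $r_j\le r_{j-1}$. Thus $N(f)\le C\lambda\sqrt{jr}$.

The same lemma, with the empty set in place of $S$, gives $\|H_*\bar s\|_A\le C\lambda\sqrt{jk}$. Hence $N(h_{j+2})\le C\lambda(\sqrt r+\sqrt{jk})$. Iterating (A.8) $j$ times, and using (A.7) and $4^{-j}k\le r$, we obtain

$$N(h_2)\le C\lambda\sqrt{jr}. \tag{A.9}$$

*Step 3: the selection step.* Up to a constant, the objective (6) is

$$F(v)=\tfrac12v'Av-z'v+\sum_i(\lambda-\gamma|b_i|)_+|v_i|, \tag{A.10}$$

where

$$z=Ap_2+m_{B_1}(p_2)=A\beta+s_1+\Delta_1h_2=A\beta^{(j)}+\nu^{(j)}+\Delta_1h_2 .$$

The head and the body satisfy (A.12) with $\delta_B=\delta/\sqrt j$. By (A.9), for every $h$,

$$|h'\Delta_1h_2|\le C\delta\lambda\sqrt r\,N(h).$$

For small $\delta$, Lemma A2(b) and (c) allow us to apply Lemma A4 with $\beta^-=\beta^{(j-1)}$ and $\beta^+=\beta^{(j)}$. Since $r_{j+1}\ge q^2r$, its conclusion implies (A.5) for $j+1$. ∎

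#### A.2.3 Proof of Proposition 1

Take $\varepsilon=1/10$ and $\lambda=C_1\sigma(\sqrt{\ln n/T}+k/T)$, with $C_1$ large. In this proof $A$, $H_*$, $\Pi_*$ and $g$ refer to the whole sample. Start from the Lasso $b^{(0)}$, minimise (A.10) $J$ times with $z=T^{-1}\sum_tx_ty_t$, and select the coefficients above $\lambda/2$ in absolute value. This rule depends only on sample moments, so it is reversible.

We have $z=A\beta^++\nu$, where $\beta^+=\beta+H_*g$ and $\nu_i=[(I-\Pi_*)e_i]'g$. Put $\delta'=C\sqrt{(k+\ln n)/T}$. By the net argument of Lemma A1 and by (A.3), with probability tending to one,

- $|v'(A-\Sigma)v|\le\delta'\|v\|_\Sigma^2$ on $\mathbb R^{\mathcal S\cup\{i\}}$ for every $i$;
- $|v'g|\le\sigma\delta'\|v\|_\Sigma$ on $\mathbb R^{\mathcal S}$.

Let $\bar H$ be defined as $H_*$, with $\Sigma$ in place of $A$, and let $\bar a_i=(I-\bar H\Sigma)e_i$. Then

$$(I-\Pi_*)e_i-\bar a_i=H_*(\Sigma-A)\bar a_i,\qquad(H_*-\bar H)e_i=H_*(\Sigma-A)\bar He_i .$$

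Both differences lie in $\mathbb R^{\mathcal S}$ and have $\Sigma$-norm at most $C\delta'$. Applying (A.3) to the nonrandom vectors $\bar a_i$ and $\bar He_i$, we obtain, with probability tending to one,

$$\|\nu\|_\infty+\|\beta^+-\beta\|_\infty\le C\sigma\big(\sqrt{\ln n/T}+\delta'^2\big)\le\lambda/2 .$$

Suppose that $\beta_{\min}\ge2\lambda/\gamma$. Lemma A3 and repeated use of Lemma A4, with $\zeta=0$, give (A.5) with $\beta^{(j)}=\beta^+$ for $j\ge1$. Step 1 above completes the proof. ∎

#### A.2.4 Proof of Proposition 2

Under the uniform prior, the best rule minimises $\|y-b\sum_{i\in S}X_i\|^2$ over sets of size $k$, where $X_i$ is the $T\times1$ vector of observations on covariate $i$. It errs if, for some $i\in\mathcal S$ and $l\notin\mathcal S$,

$$b\|X_l-X_i\|^2<2u'(X_l-X_i). \tag{A.11}$$

Write $X_i=\sqrt{1-\mu}\,f+\sqrt\mu\,\xi_i$, with independent standard normal vectors $f$ and $\xi_i$. The factor cancels in $X_l-X_i$. Uniformly over pairs, $\|X_l-X_i\|^2=2\mu T(1+o_p(1))$.

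Given $u$, the variables $u'\xi_i/\|u\|$ are independent standard normal. The maximum of the right side of (A.11) is therefore

$$2\sigma\sqrt{\mu T}\big(\sqrt{2\ln n}+\sqrt{2\ln k}\big)(1+o_p(1)).$$

So (A.11) holds for some pair with probability tending to one. ∎

### A.3 Lemmas

Lemma A1 controls the sample moment matrices, and Lemma A2 controls the oracle recursion. Lemma A3 starts the induction, and Lemma A4 provides its contraction. Assumptions 1–3, $T\le n^{\kappa_1}$ and $k\ln n\le cT$ are maintained.

**Lemma A1** *At stage $j$, let $\delta_B=\delta$ for the blocks of the tail, and $\delta_B=\delta/\sqrt j$ for the head, the body and the whole sample. There is an event $\mathcal G$, of probability $1-O(n^{-1})$, on which the following hold for every $j\le J$ and each of these sets $B$. First,*

$$|v'(\hat\Sigma_B-\Sigma)v|\le\delta_B\|v\|_\Sigma^2$$

*whenever $v$ has at most $2\lceil r_j\rceil$ nonzero elements outside $\mathcal S$. Second, for all $a,v\in\mathbb R^n$,*

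$$|a'(\hat\Sigma_B-\Sigma)v|\le\delta_BN_{r_j}(a)N_{r_j}(v). \tag{A.12}$$

**Proof.** We have $J\le C\ln n$ and $jr_j\le J+Ck$. Since $T/\ln n\ge1/c$, we also have $J\ln n\le Cc\ln(1/c)T$. Hence

$$\max_{j\le J}\ j(k+r_j\ln n)\le Cc\ln(1/c)\,T. \tag{A.13}$$

In particular $j\le T_0$, and each block of the tail has at least $T_0/(2j)$ dates. In all cases, therefore, $|B|\delta_B^2\ge\delta^2T_0/(2j)$.

There are at most $(n+1)^{4r_j}$ sets $U\supseteq\mathcal S$ with $|U\setminus\mathcal S|\le2\lceil r_j\rceil$. The unit $\Sigma$-sphere of each $\mathbb R^U$ has a $1/4$-net with at most $9^{k+4r_j}$ points. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on the net. By Assumption 2, the first claim fails for a given $(j,B)$ with probability at most

$$2\cdot9^{k+4r_j}(n+1)^{4r_j}\exp\big(-c_0\delta^2T_0/(8j)\big).$$

By (A.13), this is at most $n^{-2}$ for small $c$. There are $O(J^2)$ pairs $(j,B)$.

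For (A.12) we use Maurey's sampling argument, as in Oliveira (2016). Given $v$, draw $\lceil r_j\rceil$ indices independently from $\mathcal S^c$, with probabilities proportional to $|v_i|$. Let $\tilde v$ be $v_{\mathcal S}$ plus the average of the corresponding vectors $\|v_{\mathcal S^c}\|_1\operatorname{sign}(v_i)e_i$. Then $E\tilde v=v$, and $E\|\tilde v\|_\Sigma^2\le N_{r_j}(v)^2$ because $\Sigma_{ii}\le1$.

Construct $\tilde a$ independently in the same way. The vectors $\tilde a$ and $\tilde v$ lie in a common space $\mathbb R^U$ of the above form. Hence $|\tilde a'(\hat\Sigma_B-\Sigma)\tilde v|\le\delta_B\|\tilde a\|_\Sigma\|\tilde v\|_\Sigma$. Taking expectations over the sampling gives (A.12). ∎

**Lemma A2** *Under the conditions of Theorem 2, with probability at least $1-Cn^{-\varepsilon^2}$, the event $\mathcal G$ occurs and the following hold at every stage $j\le J$.*

*(a) For $1\le l\le j+1$, all $S$ with $|S\setminus\mathcal S|\le r_j$, and all $a\in W_S$,*

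$$|a's_l|\le C\lambda\sqrt{j|S\triangle\mathcal S|}\,\|a\|_A .$$

*(b) $\nu^{(j)}$ vanishes on $\mathcal S$, and $\|\nu^{(j)}\|_\infty\le(1-\varepsilon/4)\lambda$.*

*(c) $|\beta_i^{(j)}|\ge\lambda/\gamma$ for all $i\in\mathcal S$. This also holds for $j=0$.*

**Proof.** Fix $j$ and $l$, and let $a$ be a measurable function of $A$. Define $a_l=a$ and $a_{p+1}=H_*\Delta_pa_p$. Unwinding (A.2) gives

$$a's_l=\sum_{p=l}^{j+1}a_p'g_p=\sum_tw_tu_t,\qquad w_t=a_p'x_t/|B_p|\ \text{ for }t\in B_p .$$

The vector $a_p$ depends only on covariates dated before $B_p$. Hence $w_t$ is $\mathcal F_{t-1}$-measurable, and (A.3) applies. This is where the order of the blocks is used.

Suppose that $a$ has at most $r_j$ nonzero elements outside $\mathcal S$. On $\mathcal G$, (A.1) and the first claim of Lemma A1 give

$$\|a_{p+1}\|_A\le3\delta_{B_p}\|a_p\|_A\le\tfrac12\|a_p\|_A,\qquad\sum_{t\in B_p}w_t^2\le(1+3\delta)\frac{\|a_p\|_A^2}{|B_p|}.$$

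For $l\ge2$, summing over $p$ gives $\sum_tw_t^2\le4j\|a\|_A^2/T_0$. For $l=1$, we have $\|a_2\|_A^2\le9\delta^2\|a\|_A^2/j$, and so

$$\sum_tw_t^2\le\Big(\frac{1+3\delta}{T_1}+\frac{36\delta^2}{T_0}\Big)\|a\|_A^2\le\frac{1+C\delta}{T_1}\|a\|_A^2. \tag{A.14}$$

(a) There are at most $n^d$ sets with $|S\triangle\mathcal S|=d$. For each, use an $A$-orthonormal basis of $W_S$ to form a $1/2$-net of its unit sphere, with at most $5^d$ points that are functions of $A$. For these points, $\sum_tw_t^2\le Cj/T$ on $\mathcal G$. Also, $\lambda^2\ge2\sigma^2\mu\ln n/T$.

By (A.3), if the constant in (a) is large enough, the probability that $\mathcal G$ occurs and a given net point violates half the bound is at most $2n^{-4d}$. Summing over net points, $S$, $d$, $l$ and $j$ gives $O(n^{-1})$.

(b) We have $\nu_i^{(j)}=a's_1$ with $a=(I-\Pi_*)e_i$. On $\mathcal G$, this vector is zero for $i\in\mathcal S$, and otherwise $\|a\|_A^2\le(1+\delta)\omega^2$. By (A.3) and (A.14), for small $\delta$,

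$$\Pr\Big(|\nu_i^{(j)}|>(1+\varepsilon/2)\sigma\omega\sqrt{2\ln n/T_1},\ \mathcal G\Big)\le2n^{-1-\varepsilon/2}.$$

The threshold is at most $(1-\varepsilon/4)\lambda$. Now sum over $i$ and $j$.

(c) We have $\beta_i^{(j)}-\beta_i=(H_*e_i)'s_1$, and $\|H_*e_i\|_A^2\le[(1-\delta)\mu]^{-1}$ on $\mathcal G$. Put

$$z_0=\sigma\big(\sqrt{2\ln k}+2\varepsilon\sqrt{2\ln n}\big)/\sqrt{\mu T_1}.$$

For small $\delta$, (A.3) and (A.14) give

$$\Pr\big(|\beta_i^{(j)}-\beta_i|>z_0,\ \mathcal G\big)\le2\exp\Big(-\frac{(\sqrt{\ln k}+2\varepsilon\sqrt{\ln n})^2}{1+\varepsilon/2}\Big)\le2k^{-1}n^{-2\varepsilon^2}.$$

The sum over $i\in\mathcal S$ and $j\le J$ is $O(n^{-\varepsilon^2})$. Finally, since $\omega\ge\sqrt\mu$ and $\varepsilon\le1/10$,

$$\frac\lambda\gamma+z_0\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+2\varepsilon\Big)\frac{\tau}{\sqrt{1-2\varepsilon}}\le(1+6\varepsilon)\tau\le\beta_{\min}.$$

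This proves (c). ∎

**Lemma A3** *With probability $1-O(n^{-1/3})$, for every $\lambda\ge\sigma\sqrt{2\mu\ln n/T}$, the initial estimate satisfies $N_{r_1}(b^{(0)}-\beta)\le\kappa\lambda\sqrt{r_1}$.*

**Proof.** Let $\hat\Sigma$ and $g$ refer to the whole sample, and put $\lambda_0=3\lambda/\sqrt\gamma$. On $\mathcal G$ we have $\hat\Sigma_{ii}\le3/2$. By (A.3), outside a further event of probability $2n^{-1/3}$,

$$\|g\|_\infty\le2\sigma\sqrt{\ln n/T}\le\lambda_0/2 .$$

With $h=b^{(0)}-\beta$, the first order conditions of the Lasso give

$$h'\hat\Sigma h+\tfrac12\lambda_0\|h_{\mathcal S^c}\|_1\le\tfrac32\lambda_0\|h_{\mathcal S}\|_1\le\tfrac32\lambda_0\sqrt{k/\mu}\,\|h\|_\Sigma .$$

Since $r_1\ge k$, it follows that $N_{r_1}(h)^2\le10\|h\|_\Sigma^2/\mu$. By (A.12), $h'\hat\Sigma h\ge\|h\|_\Sigma^2/2$ for small $\delta$. Therefore $\|h\|_\Sigma\le3\lambda_0\sqrt{k/\mu}$, and

$$N_{r_1}(h)\le30\lambda\sqrt{k/\mu^3}=\kappa\lambda\sqrt{r_1},$$

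as required. ∎

**Lemma A4** *Let $\lambda,r>0$, and let $A$ be positive semidefinite, with $|h'(A-\Sigma)h|\le\delta N_r(h)^2$ for all $h$. Let $\beta^-,\beta^+\in\mathbb R^{\mathcal S}$, and suppose that*

- *$|\beta_i^-|\ge\lambda/\gamma$ on $\mathcal S$, and $N_r(b-\beta^-)\le\kappa\lambda\sqrt r$;*
- *$z=A\beta^++\nu+\zeta$, where $\nu$ vanishes on $\mathcal S$ and $\|\nu\|_\infty\le(1-\varepsilon/4)\lambda$;*
- *$|\zeta'h|\le\theta\lambda\sqrt r\,N_r(h)$ for all $h$, where $\delta+\theta\le\varepsilon\kappa/4$.*

*Then the function $F$ in (A.10) attains its minimum, and every minimiser $v$ satisfies $N_{q^2r}(v-\beta^+)\le\kappa\lambda q\sqrt r$.*

**Proof.** Since $F$ is convex, it suffices to show that $t\mapsto F(\beta^++th)$ has a positive left derivative at $t=1$ whenever $N_{q^2r}(h)=\kappa\lambda q\sqrt r$.

The weight $(\lambda-\gamma|b_i|)_+$ is at most $\gamma|b_i-\beta_i^-|$ on $\mathcal S$, and at least $\lambda-\gamma|b_i-\beta_i^-|$ outside $\mathcal S$. The derivative is therefore at least

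$$h'Ah+\tfrac\varepsilon4\lambda\|h_{\mathcal S^c}\|_1-\gamma\|b-\beta^-\|\,\|h\|-|\zeta'h|. \tag{A.15}$$

By Assumption 3, $\gamma\|b-\beta^-\|\,\|h\|\le(1-\varepsilon)\kappa\lambda\sqrt r\,\|h\|_\Sigma$.

Put $\xi=\|h\|_\Sigma/(\lambda\sqrt r)$ and $\chi=\|h_{\mathcal S^c}\|_1/(\lambda r)$. Then $\xi^2+\chi^2/q^2=\kappa^2q^2$. In particular, $\xi\le\kappa q$, $\chi\le\kappa q^2$ and $N_r(h)\le\kappa\lambda\sqrt r$. Also, $\varepsilon\chi/4\ge\kappa\chi\ge\chi^2/q^2$. After division by $\lambda^2r$, (A.15) is at least

$$\xi^2+\frac{\chi^2}{q^2}-(1-\varepsilon)\kappa\xi-\delta\kappa^2-\theta\kappa\ \ge\ \frac{\varepsilon q\kappa^2}{2}-\frac{\varepsilon\kappa^2}{4}>0 .$$

This proves the lemma. ∎
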